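\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[shortlabels]{enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\def\*#1{\mathbf{#1}}
\def\+#1{\boldsymbol{#1}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\eop}{\hfill$\square$}

\title{\bf A Short Proof of Asymptotic Equivalence for Forecast Tests in Factor-Augmented Regressions with Weaker Loadings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Margaritella and Stauskas (2024) show that the forecast accuracy and encompassing statistics of Pitarakis change by $o_p(1)$ when the true factors are replaced by recursive principal components, even if the loadings are weak. We give a short, self-contained proof. The main step shows that the squared differences between feasible and infeasible forecasts sum to $o_p(1)$, without any normalization. One argument covers all four statistics and their power-enhanced versions, the null and local alternatives, and strong, homogeneously weak and heterogeneously weak loadings. The assumptions on loadings and idiosyncratics reduce to a single spectral condition.

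\noindent\textbf{Keywords}: \textit{Forecast Evaluation}, \textit{Recursive Principal Components}, \textit{Weak Loadings}
\end{abstract}

\section{Introduction}

A forecaster who adds factors from a large panel to a small benchmark model will want to know whether they help out of sample. The two models are nested, so the usual statistics have non-standard limits (Clark and McCracken, 2001). Pitarakis (2023, 2025) recovers Gaussian limits by weighting parts of the evaluation period unequally. His theory is for observed predictors, whereas factors are estimated, usually by Principal Components (PC), and re-estimated at each forecast origin.

Two lines of work bear on this difficulty. Gon\c{c}alves, McCracken and Perron (2017) show that recursive PC estimation leaves the Clark--McCracken limits unchanged when loadings are strong. Bai and Ng (2023) develop full-sample PC theory for weaker loadings, after simplifying the strong case in Bai and Ng (2020). Building on both, Margaritella and Stauskas (2024, henceforth MS) show in their Theorem 1 that feasible and infeasible Pitarakis statistics are asymptotically equivalent under weaker loadings. Morico and Stauskas (2025) give a counterpart for cross-sectional averages.

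The proof in MS is the only one we know for the PC result, and it is long. It splits the factor estimation error into four terms, as in Bai and Ng (2002). It then derives uniform limits, with rates, for the eigenvalues and rotation matrices, separately for homogeneous and heterogeneous loadings. The resulting bound on the sum of squared differences between feasible and infeasible forecasts is $o_p(\sqrt T)$. This is too weak to dispose of the cross products with future shocks by the Cauchy--Schwarz inequality, and MS expand these term by term. The variance estimator needs a further fourth-power bound.

Our contribution is a direct proof that the same sum is $o_p(1)$, after which little remains to be done. It rests on two observations.
\begin{enumerate}[(a)]
\item Once the part of the noise that lies along the loadings is moved into the factors, the PC eigenvector equation has a single error term. Its norm is $o_p(1)$ for all windows at once.
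\item To first order, the last rows of these error terms, which are the ones used in forecasting, come from the lower triangular part of one fixed matrix. Taking that part increases the spectral norm by at most a logarithmic factor.
\end{enumerate}

The tools are not new. Comparing the two sequences of forecasts is the strategy of Gon\c{c}alves et al.\ (2017), and we control the noise by its spectral norm as Bai and Ng (2023) do. The noise moved in (a) is the familiar leading term of the PC error (Bai, 2003), and the resulting splitting is used in singular subspace perturbation (see, e.g., Zhou and Chen, 2023). The logarithmic bound in (b) goes back to Kwapie\'n and Pe\l czy\'nski (1970), and one step uses the stopping argument of Lenglart (1977). We reprove the last two in a few lines each. Beyond textbook linear algebra and the inequalities of Markov, Cauchy--Schwarz and Doob, nothing is imported.

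As to notation, $\|\*A\|$ is the Frobenius (Euclidean) norm, $\|\*A\|_{sp}$ is the spectral norm, $\succeq$ is the positive semidefinite order, and $M$ is a finite constant. For vectors, $\*p\odot\*q$ is the entrywise product and $\*q^2=\*q\odot\*q$. Limits are taken as $(N,T)\to\infty$. The symbols $\sum_t$ and $\max_t$ range over the forecast origins $t=k_0,\ldots,T-1$, and \emph{every $O_p$ or $o_p$ statement about a quantity indexed by $t$ is uniform over this range}. Sums over $s$ start at $s=1$ unless indicated.

\section{Econometric Setup \& Tests}

The target variable and the panel of $N$ predictors follow
\begin{equation}
y_{t+1}=\+\theta'\*w_t+\+\beta'\*f_t+u_{t+1}=\+\delta'\*z_t+u_{t+1},\qquad \*X_t=\*F_t\+\Lambda'+\*E_t .
\end{equation}
Here $\*w_t\in\mathbb R^k$ is observed, $\*f_t\in\mathbb R^r$ is latent, $\*z_t=(\*w_t',\*f_t')'$, and $\+\Lambda$ is $N\times r$, with $k$ and $r$ fixed. The rows of $\*X_t$, $\*F_t$ and $\*E_t$ correspond to dates $1,\ldots,t$, and we drop the subscript when $t=T-1$. As in MS, $\+\beta=T^{-1/4}\+\beta^0$ for a fixed $\+\beta^0$, which is zero under the null. We let $k_0=\lfloor\pi_0T\rfloor$ with $\pi_0\in(0,1)$, and $n=T-k_0$.

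\subsection{Tests with Observed Factors}

At origin $t$, let $\widetilde{\+\theta}_t$ and $\widetilde{\+\delta}_t$ be the least squares (LS) coefficients from regressing $y_{s+1}$ on $\*w_s$ and on $\*z_s$, respectively, over $s<t$. The forecast errors are
\[
\widetilde u_{1,t+1}=y_{t+1}-\widetilde{\+\theta}_t'\*w_t,\qquad \widetilde u_{2,t+1}=y_{t+1}-\widetilde{\+\delta}_t'\*z_t .
\]
Stack them over the $n$ origins into $\widetilde{\*u}_1$ and $\widetilde{\*u}_2$, and stack the shocks $u_{t+1}$ into $\*u$.

We write the statistics as functions of the error vector $\*q=(q_{k_0},\ldots,q_{T-1})'$ of the larger model. Take $\mu_0,\tau_0\in(0,1)$ with $\mu_0\ne1/2$, and distinct $\lambda_1^0,\lambda_2^0\in(0,1]$. Put $m_0=\lfloor n\mu_0\rfloor$, $l_i^0=\lfloor n\lambda_i^0\rfloor$ and
\[
L(\*q;l_1,l_2)=\sqrt n\Bigg(\frac1{l_1}\sum_{t=k_0}^{k_0+l_1-1}\widetilde u_{1,t+1}^2-\frac1{l_2}\sum_{t=k_0}^{k_0+l_2-1}q_t^2\Bigg).
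\]
The numerators of the encompassing statistic and of the three accuracy statistics are
\begin{align*}
S_1(\*q)&=\frac1{\sqrt n}\Bigg(\sum_t\widetilde u_{1,t+1}^2-\frac n{2m_0}\sum_{t=k_0}^{k_0+m_0-1}\widetilde u_{1,t+1}q_t-\frac n{2(n-m_0)}\sum_{t=k_0+m_0}^{T-1}\widetilde u_{1,t+1}q_t\Bigg),\\
S_2(\*q)&=L(\*q;l_1^0,l_2^0),\qquad
S_3(\*q)=\sum_{l=\lfloor n\tau_0\rfloor+1}^n\frac{L(\*q;l,l_2^0)}{n(1-\tau_0)},\qquad
S_4(\*q)=\sum_{l=\lfloor n\tau_0\rfloor+1}^n\frac{L(\*q;l_1^0,l)}{n(1-\tau_0)}.
\end{align*}
The first three are due to Pitarakis and the fourth to MS. The infeasible statistics are
\begin{equation}\label{stat}
g_{f,j}=\frac{S_j(\widetilde{\*u}_2)}{\gamma_j\,\phi(\widetilde{\*u}_2)},\qquad 
\phi(\*q)=\Bigg[\frac1n\sum_t\Big(q_t^2-\frac{\|\*q\|^2}{n}\Big)^2\Bigg]^{1/2},
\end{equation}
where $\gamma_j>0$ is a known constant that depends only on the tuning parameters.

Every window above has length at least a fixed fraction of $n$, for $n$ large. Hence each $S_j/\gamma_j$ has the form
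\begin{equation}\label{form}
S(\*q)=\frac1{\sqrt n}\sum_t\big(a_t\widetilde u_{1,t+1}^2+b_t\widetilde u_{1,t+1}q_t+c_tq_t^2\big),\qquad |a_t|,|b_t|,|c_t|\le M,
\end{equation}
with weights that may depend on $T$. This is all we use about the numerators. The power-enhanced statistics add $n^{-1/2}\sum_t(\widetilde u_{1,t+1}-q_t)^2$, again with bounded weights, so their numerators also have this form.

\medskip
\noindent\textbf{B.1 (Forecast Error)}
\begin{enumerate}[i),nosep]
\item $\mathbb E(u_{t+1}|\mathcal F_t)=0$, where $\mathcal F_t=\sigma(\*z_s,\*X_s,y_s:s\le t)$.
\item $\max_t\sigma_t^2=O_p(1)$, where $\sigma_t^2=\mathbb E(u_t^2|\mathcal F_{t-1})$.
\item $\mathbb E(u_s^4)\le M$ for all $s$.
\item The sequence $\{u_s\}$ is independent of $(\+\Lambda,\*E)$.
\end{enumerate}

\medskip
\noindent\textbf{B.2 (Factors and Predictors)}
\begin{enumerate}[i),nosep]
\item $\mathbb E\|\*z_s\|^4\le M$ for all $s$.
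\item $\max_t\|T^{-1}\sum_{s\le t}(\*z_s\*z_s'-\+\Sigma_{\*z})\|=o_p(1)$, where $\+\Sigma_{\*z}=\mathbb E(\*z_s\*z_s')$ has lower right block $\*I_r$.
\end{enumerate}

\medskip
These conditions are contained in Assumptions A.1 and A.2 i)--ii) of MS. We read their moment bounds as holding at all dates, as their own proofs do.

Throughout, the infeasible problem is non-degenerate:
\begin{equation}\label{nd}
\+\Sigma_{\*z}\ \text{is nonsingular},\qquad 1/\phi(\*u)=O_p(1).
\end{equation}
MS use both properties without listing them. They invert the limiting moment matrices, and they studentize by an estimate of the limit of $\phi(\*u)$. Some such convention is needed even to state the theorem: a singular $\+\Sigma_{\*z}$ leaves $\widetilde{\+\delta}_t$ unidentified, and $u_t\equiv0$ makes the denominator in (\ref{stat}) zero.

\subsection{Tests with Estimated Factors}

At origin $t$, the PC estimator $\widehat{\*F}_t\in\mathbb R^{t\times r}$ satisfies
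\begin{equation}\label{pc}
\*X_t\*X_t'\widehat{\*F}_t=\widehat{\*F}_t\*D_t,\qquad \widehat{\*F}_t'\widehat{\*F}_t=t\*I_r,
\end{equation}
where the diagonal matrix $\*D_t$ holds the $r$ largest eigenvalues of $\*X_t\*X_t'$. Replacing $\*f_1,\ldots,\*f_t$ by the rows of $\widehat{\*F}_t$, in both the regression and the forecast, gives the feasible error $\widehat u_{2,t+1}$.\footnote{Eigenvectors are chosen as measurable functions of $\*X_t$. Inverses of singular matrices are read as Moore--Penrose inverses. This matters only on events whose probability tends to zero.} The feasible statistic $g_{\widehat f,j}$ is (\ref{stat}) with $\widehat{\*u}_2$ in place of $\widetilde{\*u}_2$. We need one condition on the panel.

\medskip
\noindent\textbf{B.3 (Loadings and Idiosyncratics)}
\[
\kappa=\frac{\|\*E\|_{sp}^2}{\sqrt T\,\lmin(\+\Lambda'\+\Lambda)}=o_p(1),\qquad\text{where $\kappa=\infty$ if $\+\Lambda'\+\Lambda$ is singular.}
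\]
Section \ref{sec:weak} checks that the assumptions of MS imply B.3.

Let $\*V=\*E\+\Lambda(\+\Lambda'\+\Lambda)^{-1}$, with rows $\*v_s'$, and let $\*V_t$ collect its first $t$ rows. This is the error one would make by estimating the factors with known loadings. The first lemma says that recursive PC adds almost nothing to it.

\begin{lemma}\label{lem:pc}
Under B.2 and B.3, there are $r\times r$ matrices $\*H_t$, all invertible with probability tending to one, such that
\[
\overline{\*F}_t:=\widehat{\*F}_t\*H_t^{-1}=\*F_t+\*V_t+\*R_t,
\]
where, with $\*r_t'$ denoting the last row of $\*R_t$,
\[
\mathrm{(i.)}\ \ \|\*V\|=o_p(T^{1/4}),\qquad
\mathrm{(ii.)}\ \ \max_t\|\*R_t\|=o_p(1),\qquad
\mathrm{(iii.)}\ \ \sum_t\|\*r_t\|^2=o_p(\log^2T).
\]
\textbf{Proof}: Supplement (Section \ref{sec:pca}).
\end{lemma}

By (i.) and (iii.), the squared errors of the factor estimates used at the forecast origins sum to $o_p(\sqrt T)$. This is the order needed to offset $\|\+\beta\|^2=O(T^{-1/2})$. The corresponding bound in Lemma 1 of MS is of order at least $\sqrt T$ under their rate conditions. The improvement carries over to the forecasts.

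\begin{lemma}\label{lem:fc}
Under B.1--B.3,
\[
\mathrm{(i.)}\ \ \|\widetilde{\*u}_1\|=O_p(\sqrt T)\ \text{ and }\ \|\widetilde{\*u}_2-\*u\|=O_p(1),\qquad
\mathrm{(ii.)}\ \ \|\widetilde{\*u}_2-\widehat{\*u}_2\|=o_p(1).
\]
\textbf{Proof}: Supplement (Section \ref{sec:interim}).
\end{lemma}

\begin{theorem}\label{thm}
Under B.1--B.3, for every $S$ of the form (\ref{form}),
\[
\frac{S(\widehat{\*u}_2)}{\phi(\widehat{\*u}_2)}=\frac{S(\widetilde{\*u}_2)}{\phi(\widetilde{\*u}_2)}+o_p(1).
\]
In particular, $g_{\widehat f,j}=g_{f,j}+o_p(1)$ for $j=1,\ldots,4$, and likewise for the power-enhanced statistics.

\noindent\textbf{Proof}: Supplement (Section \ref{sec:main}).
\end{theorem}

\begin{remark}
The expansion in MS contains the product $g_{f,j}\,(\phi(\widetilde{\*u}_2)/\phi(\widehat{\*u}_2)-1)$, so their argument relies on $g_{f,j}=O_p(1)$. We show that the two denominators differ by $o_p(n^{-1/2})$, and the crude bound $g_{f,j}=O_p(\sqrt n)$ is then enough. No limit theorem for $u_t^2$ is needed, however persistent the conditional variance may be.
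\end{remark}

\subsubsection{Homogeneous and Heterogeneous Weak Loadings}\label{sec:weak}

Let $\*B_N=\mathrm{diag}(N^{\alpha_1/2},\ldots,N^{\alpha_r/2})$ with $1\ge\alpha_1\ge\cdots\ge\alpha_r$. The homogeneous case has all exponents equal. Assumptions A.3 i), A.4 vii) and A.5 of MS, or their heterogeneous versions A.3* i) and A.5*, give
\[
\*B_N^{-1}\+\Lambda'\+\Lambda\*B_N^{-1}\to_p\+\Sigma_{\+\Lambda},\qquad
\|\*E\|_{sp}^2=O_p(N+T),\qquad
\frac{N^{1-\alpha_r}}{T^{1/4}}=O(1),\qquad \frac{\sqrt T}{N^{\alpha_r}}\to0,
\]
with $\+\Sigma_{\+\Lambda}$ positive definite. Since $\lmin(\+\Lambda'\+\Lambda)\ge N^{\alpha_r}\lmin(\*B_N^{-1}\+\Lambda'\+\Lambda\*B_N^{-1})$, we get
\begin{equation}\label{kappa}
\kappa=O_p\Bigg(\frac{N^{1-\alpha_r}}{\sqrt T}+\frac{\sqrt T}{N^{\alpha_r}}\Bigg)=o_p(1).
\end{equation}
Thus B.3 holds, and Theorem \ref{thm} yields the following.

\begin{corollary}[Theorem 1 of MS]
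Under Assumptions A.1--A.5 of MS, with homogeneously or heterogeneously weak loadings, $g_{\widehat f,j}=g_{f,j}+o_p(1)$ for $j=1,\ldots,4$.
\end{corollary}

\begin{remark}
The other parts of their A.3 and A.4 are not used. By (\ref{kappa}), their requirement that $N^{1-\alpha_r}T^{-1/4}$ converge to a positive constant can be relaxed to $N^{1-\alpha_r}T^{-1/2}\to0$. For strong loadings, the only rate condition left is $\sqrt T/N\to0$.
\end{remark}

\section{Conclusion}

Under one spectral condition on the panel, the vector of recursive PC forecasts lies within Euclidean distance $o_p(1)$ of the vector of forecasts based on the true factors. The equivalence theorem of MS follows from this fact. The loadings enter only through the smallest eigenvalue of $\+\Lambda'\+\Lambda$, and the statistics only through the boundedness of their weights, so no case has to be treated separately.

\appendix
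\section*{\centering Mathematical Supplement}

\section{Theoretical Results I: PCA}\label{sec:pca}

\subsection{Triangular Truncation}

For a square matrix $\*K$, let $\*K^{\triangle}$ be obtained by setting the entries above the diagonal to zero. If $\*K$ has at most $2^p$ rows, then
\begin{equation}\label{tri}
\|\*K^{\triangle}\|_{sp}\le(p+1)\|\*K\|_{sp}.
\end{equation}
This is clear for $p=0$. For $p\ge1$, pad $\*K$ with zeros to size $2^p$ and cut it into four equal blocks, so that
\[
\*K^{\triangle}=\begin{bmatrix}\*0&\*0\\ \*K_{21}&\*0\end{bmatrix}+\begin{bmatrix}\*K_{11}^{\triangle}&\*0\\ \*0&\*K_{22}^{\triangle}\end{bmatrix}.
\]
The first matrix has spectral norm at most $\|\*K\|_{sp}$. By induction, the second has spectral norm at most $p\|\*K\|_{sp}$. This proves (\ref{tri}).

\subsection{Approximation of the Factor Space}

\noindent\textbf{Proof of Lemma \ref{lem:pc}.} (i.) We have $\|\*V\|^2\le\|\*E\|_{sp}^2\,\mathrm{tr}[(\+\Lambda'\+\Lambda)^{-1}]\le r\kappa\sqrt T=o_p(\sqrt T)$.

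\medskip
\noindent(ii.) Put
\[
\*G=\*F+\*V,\qquad \*M_{\+\Lambda}=\*I_N-\+\Lambda(\+\Lambda'\+\Lambda)^{-1}\+\Lambda',\qquad \*K=\*E\*M_{\+\Lambda}\*E'.
\]
Let $\*G_t$ collect the first $t$ rows of $\*G$, and let $\*K_t$ be the leading $t\times t$ block of $\*K$. Since $\*X=\*G\+\Lambda'+\*E\*M_{\+\Lambda}$ and $\*M_{\+\Lambda}\+\Lambda=\*0$, there are no cross terms in
\begin{equation}\label{split}
\*X_t\*X_t'=\*G_t\+\Lambda'\+\Lambda\*G_t'+\*K_t .
\end{equation}
By B.2 ii) and part (i.), all singular values of $\*G_t/\sqrt t$ are $1+o_p(1)$. As $\*K_t\succeq\*0$, (\ref{split}) gives $\*X_t\*X_t'\succeq\lmin(\+\Lambda'\+\Lambda)\*G_t\*G_t'$. Every diagonal entry of $\*D_t$ is therefore at least $\lmin(\+\Lambda'\+\Lambda)\lmin(\*G_t'\*G_t)$. Using $\|\*K\|_{sp}\le\|\*E\|_{sp}^2$, we obtain
\begin{equation}\label{small}
\|\*K\|_{sp}\|\*D_t^{-1}\|_{sp}\le\frac{\kappa\sqrt T}{\lmin(\*G_t'\*G_t)}=o_p(T^{-1/2}).
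\end{equation}

Inserting (\ref{split}) into (\ref{pc}) yields
\begin{equation}\label{eig}
\widehat{\*F}_t=\*G_t\*H_t+\*K_t\widehat{\*F}_t\*D_t^{-1},\qquad \*H_t:=\+\Lambda'\+\Lambda\*G_t'\widehat{\*F}_t\*D_t^{-1}.
\end{equation}
The term $\*K_t\widehat{\*F}_t\*D_t^{-1}$ has norm $o_p(1)$, by (\ref{small}) and because $\|\*K_t\|_{sp}\le\|\*K\|_{sp}$ and $\|\widehat{\*F}_t\|=\sqrt{rt}$. So the singular values of $\*G_t\*H_t/\sqrt t$ are $1+o_p(1)$. The same is true of $\*G_t/\sqrt t$, and hence of $\*H_t$. In particular, $\*H_t$ and $\*H_t^{-1}$ are $O_p(1)$. Multiplying (\ref{eig}) by $\*H_t^{-1}$ gives $\overline{\*F}_t=\*G_t+\*R_t$ with
\[
\*R_t=\*K_t\widehat{\*F}_t\*D_t^{-1}\*H_t^{-1},\qquad \|\*R_t\|=o_p(1).
\]

\noindent(iii.) Let $\*J_t=\*H_t\*D_t^{-1}\*H_t^{-1}$ and $\rho=\|\*K\|_{sp}\max_t\|\*J_t\|_{sp}$. Then $\rho=o_p(T^{-1/2})$ by (\ref{small}). Substituting $\widehat{\*F}_t=(\*G_t+\*R_t)\*H_t$ into the formula for $\*R_t$ gives
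\[
\*R_t=\*K_t\*G_t\*J_t+\*K_t\*R_t\*J_t .
\]
The last row of $\*K_t\*G_t$ is exactly row $t$ of $\*K^{\triangle}\*G$, a matrix that does not depend on $t$. Hence, by (\ref{tri}), part (ii.) and $\|\*G\|^2=O_p(T)$,
\begin{align*}
\sum_t\|\*r_t\|^2&\le2\|\*K^{\triangle}\*G\|^2\max_t\|\*J_t\|_{sp}^2+2\rho^2\sum_t\|\*R_t\|^2\\
&\le2\rho^2\Big[(2+\log_2T)^2\|\*G\|^2+T\max_t\|\*R_t\|^2\Big]=o_p(\log^2T).
\end{align*}
\eop

\section{Theoretical Results II: Asymptotic Equivalence}

\subsection{Interim Results}\label{sec:interim}

\noindent\textbf{Proof of Lemma \ref{lem:fc}.} (i.) By Markov's inequality, the sums of $\|\*z_s\|^2$, $u_{s+1}^2$ and $y_{s+1}^2$ over $s<T$ are $O_p(T)$. Put
\[
\*A_t=\sum_{s<t}\*z_s\*z_s',\qquad \*m_t=\sum_{s<t}\*z_su_{s+1}.
\]
Since $\*A_t\succeq\*A_{k_0}$ and $T^{-1}\*A_{k_0}\to_p\pi_0\+\Sigma_{\*z}$, we have $\|\*A_t^{-1}\|_{sp}=O_p(T^{-1})$. The same bound holds for the inverse of the principal submatrix $\sum_{s<t}\*w_s\*w_s'$. Thus $\widetilde{\+\theta}_t=O_p(1)$ and $\|\widetilde{\*u}_1\|=O_p(\sqrt T)$.

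Doob's inequality gives $\mathbb E\max_t\|\*m_t\|^2\le4\sum_{s<T}\mathbb E(\|\*z_s\|^2u_{s+1}^2)\le4MT$. Therefore
\begin{equation}\label{ols}
\widetilde{\+\delta}_t-\+\delta=\*A_t^{-1}\*m_t=O_p(T^{-1/2}),
\end{equation}
and $\|\widetilde{\*u}_2-\*u\|^2\le\max_t\|\widetilde{\+\delta}_t-\+\delta\|^2\sum_t\|\*z_t\|^2=O_p(1)$.

\medskip
\noindent(ii.) An invertible linear change of regressors does not affect an LS forecast, so we may use $\overline{\*F}_t$ in place of $\widehat{\*F}_t$. Let $\*d_{s,t}'$ be row $s$ of $\*V_t+\*R_t$. The regressors at origin $t$ are then $\overline{\*z}_{s,t}=\*z_s+(\*0',\*d_{s,t}')'$, and Lemma \ref{lem:pc} gives
\begin{equation}\label{d}
\max_t\sum_{s\le t}\|\*d_{s,t}\|^2=o_p(\sqrt T),\qquad \sum_t\|\*d_{t,t}\|^2=o_p(\sqrt T).
\end{equation}
Let $\overline{\+\delta}_t$ be the corresponding LS coefficient. As $y_{s+1}=\+\delta'\overline{\*z}_{s,t}+u_{s+1}-\+\beta'\*d_{s,t}$, the normal equations read $\overline{\*A}_t(\overline{\+\delta}_t-\+\delta)=\overline{\*m}_t$, where
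\[
\overline{\*A}_t=\sum_{s<t}\overline{\*z}_{s,t}\overline{\*z}_{s,t}',\qquad
\overline{\*m}_t=\sum_{s<t}\overline{\*z}_{s,t}(u_{s+1}-\+\beta'\*d_{s,t}).
\]
By (\ref{d}) and Cauchy--Schwarz, $\|\overline{\*A}_t-\*A_t\|=o_p(T)$, so $\|\overline{\*A}_t^{-1}\|_{sp}=O_p(T^{-1})$. Also,
\[
\|\overline{\*m}_t-\*m_t\|\le\Big\|\sum_{s<t}\*v_su_{s+1}\Big\|+\|\*R_t\|\Big(\sum_{s<t}u_{s+1}^2\Big)^{1/2}+\|\+\beta\|\,\|\*V_t+\*R_t\|\Big(\sum_{s<t}\|\overline{\*z}_{s,t}\|^2\Big)^{1/2}.
\]
The last two terms are $o_p(\sqrt T)$ by Lemma \ref{lem:pc} and $\+\beta=O(T^{-1/4})$. By B.1 i) and iv), the sum in the first term is a martingale conditionally on $(\+\Lambda,\*E)$. Doob's inequality bounds the conditional second moment of its maximal norm by $4\sqrt M\|\*V\|^2$, so this term is $o_p(T^{1/4})$. Together with (\ref{ols}), these bounds give
\[
\overline{\+\delta}_t-\widetilde{\+\delta}_t=\overline{\*A}_t^{-1}\big[(\overline{\*m}_t-\*m_t)-(\overline{\*A}_t-\*A_t)(\widetilde{\+\delta}_t-\+\delta)\big]=o_p(T^{-1/2}).
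\]
In particular, the last $r$ entries of $\overline{\+\delta}_t$ satisfy $\overline{\+\beta}_t=\+\beta+O_p(T^{-1/2})=O_p(T^{-1/4})$. Finally,
\[
\widetilde u_{2,t+1}-\widehat u_{2,t+1}=(\overline{\+\delta}_t-\widetilde{\+\delta}_t)'\*z_t+\overline{\+\beta}_t'\*d_{t,t}.
\]
Squaring, summing over $t$ and using (\ref{d}), we conclude that
\[
\|\widetilde{\*u}_2-\widehat{\*u}_2\|^2\le o_p(T^{-1})\,O_p(T)+O_p(T^{-1/2})\,o_p(\sqrt T)=o_p(1).
\]
\eop

\subsection{Main Result}\label{sec:main}

\noindent\textbf{Proof of Theorem \ref{thm}.} Write $\+\Delta=\widetilde{\*u}_2-\widehat{\*u}_2$, with entries $\Delta_t$, and $\*h=\widetilde{\*u}_2-\*u$. By Lemma \ref{lem:fc}, $\|\+\Delta\|=o_p(1)$, $\|\*h\|=O_p(1)$, and the norms of $\widetilde{\*u}_1$, $\widetilde{\*u}_2$ and $\widehat{\*u}_2$ are $O_p(\sqrt n)$.

\medskip
\noindent\emph{Numerators.} Applying Cauchy--Schwarz to (\ref{form}),
\begin{equation}\label{num}
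|S(\widehat{\*u}_2)-S(\widetilde{\*u}_2)|\le\frac M{\sqrt n}\|\+\Delta\|\big(\|\widetilde{\*u}_1\|+\|\widetilde{\*u}_2\|+\|\widehat{\*u}_2\|\big)=o_p(1),\qquad S(\widetilde{\*u}_2)=O_p(\sqrt n).
\end{equation}

\noindent\emph{Denominators.} We first show that $\|\*u\odot\+\Delta\|=o_p(1)$. As a difference of two forecasts made at $t$, $\Delta_t$ is $\mathcal F_t$-measurable, and so is $Q_t=\sum_{s=k_0}^t\sigma_{s+1}^2\Delta_s^2$. For any $\eta>0$, it follows that
\[
\mathbb E\sum_tu_{t+1}^2\Delta_t^2\,1\{Q_t\le\eta\}=\mathbb E\sum_t\sigma_{t+1}^2\Delta_t^2\,1\{Q_t\le\eta\}\le\eta .
\]
Hence $\mathbb P(\|\*u\odot\+\Delta\|^2>\varepsilon)\le\eta/\varepsilon+\mathbb P(Q_{T-1}>\eta)$ for every $\varepsilon>0$. Moreover, $Q_{T-1}\le\|\+\Delta\|^2\max_t\sigma_{t+1}^2=o_p(1)$ by B.1 ii), with B.1 iii) covering the single term $\sigma_T^2$. Letting $(N,T)\to\infty$ and then $\eta\to0$ proves the claim.

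Now $\sqrt n\,\phi(\*q)$ is the norm of $\*q^2$ after demeaning, and demeaning is an orthogonal projection. Thus $\sqrt n\,|\phi(\*p)-\phi(\*q)|\le\|\*p^2-\*q^2\|$ for all $\*p,\*q$. Since $\widetilde{\*u}_2^2-\widehat{\*u}_2^2=\+\Delta\odot(2\*u+2\*h-\+\Delta)$,
\begin{equation}\label{den}
\sqrt n\,|\phi(\widetilde{\*u}_2)-\phi(\widehat{\*u}_2)|\le2\|\*u\odot\+\Delta\|+2\|\*h\|\|\+\Delta\|+\|\+\Delta\|^2=o_p(1).
\end{equation}
Similarly, because $\max_t|u_{t+1}|\le(\sum_tu_{t+1}^4)^{1/4}=O_p(n^{1/4})$,
\[
\sqrt n\,|\phi(\widetilde{\*u}_2)-\phi(\*u)|\le2\|\*h\|\max_t|u_{t+1}|+\|\*h\|^2=O_p(n^{1/4}).
\]
By (\ref{nd}), both $1/\phi(\widetilde{\*u}_2)$ and $1/\phi(\widehat{\*u}_2)$ are therefore $O_p(1)$.

\medskip
\noindent\emph{Ratios.} Combining this with (\ref{num}) and (\ref{den}),
\[
\frac{S(\widehat{\*u}_2)}{\phi(\widehat{\*u}_2)}-\frac{S(\widetilde{\*u}_2)}{\phi(\widetilde{\*u}_2)}
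=\frac{S(\widehat{\*u}_2)-S(\widetilde{\*u}_2)}{\phi(\widehat{\*u}_2)}
+S(\widetilde{\*u}_2)\,\frac{\phi(\widetilde{\*u}_2)-\phi(\widehat{\*u}_2)}{\phi(\widetilde{\*u}_2)\,\phi(\widehat{\*u}_2)}=o_p(1).
\]
\eop

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}\small
\item Bai, J. (2003). Inferential theory for factor models of large dimensions. \emph{Econometrica} 71, 135--171.
\item Bai, J. and Ng, S. (2002). Determining the number of factors in approximate factor models. \emph{Econometrica} 70, 191--221.
\item Bai, J. and Ng, S. (2020). Simpler proofs for approximate factor models of large dimensions. arXiv:2008.00254.
\item Bai, J. and Ng, S. (2023). Approximate factor models with weaker loadings. \emph{Journal of Econometrics} 235, 1893--1916.
\item Clark, T. E. and McCracken, M. W. (2001). Tests of equal forecast accuracy and encompassing for nested models. \emph{Journal of Econometrics} 105, 85--110.
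\item Gon\c{c}alves, S., McCracken, M. W. and Perron, B. (2017). Tests of equal accuracy for nested models with estimated factors. \emph{Journal of Econometrics} 198, 231--252.
\item Kwapie\'n, S. and Pe\l czy\'nski, A. (1970). The main triangle projection in matrix spaces and its applications. \emph{Studia Mathematica} 34, 43--68.
\item Lenglart, E. (1977). Relation de domination entre deux processus. \emph{Annales de l'Institut Henri Poincar\'e B} 13, 171--179.
\item Margaritella, L. and Stauskas, O. (2024). New tests of equal forecast accuracy for factor-augmented regressions with weaker loadings. arXiv:2409.20415.
\item Morico, A. and Stauskas, O. (2025). Robust tests for factor-augmented regressions with an application to the novel EA-MD-QD dataset. arXiv:2504.08455.
\item Pitarakis, J.-Y. (2023). Direct multi-step forecast based comparison of nested models via an encompassing test. arXiv:2312.16099.
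\item Pitarakis, J.-Y. (2025). A novel approach to predictive accuracy testing in nested environments. \emph{Econometric Theory} 41, 35--78.
\item Zhou, Y. and Chen, Y. (2023). Deflated HeteroPCA: Overcoming the curse of ill-conditioning in heteroskedastic PCA. arXiv:2303.06198.
\end{list}

\end{document}
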